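# Optimal Grasping Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a polyhedron in $\mathbb R^3$ and an integer $c$, we ask for the strongest grasp by $c$ frictionless point fingers. Strength is the radius of the largest origin-centered ball in the convex hull of the finger wrenches. Teichmann and Mishra gave approximation algorithms for this problem and left its exact complexity open. We show that comparing the optimum with a threshold is NP-complete when the fingers must use preselected points, and ∃ℝ-complete when they may go anywhere on the object. Here $c$ is part of the input, and the polyhedra have rational coordinates and need not be convex.

We also limit what extra fingers can do. The best $c$-finger grasp can always be matched by $3c$ fingers at vertices. For an absolute constant $\gamma>0$, we construct polyhedra with at most $v$ vertices on which matching it with $(1+\gamma)c$ fingers at rational points takes more than $2^{v^{1/3}}$ bits. Using Stade's PCP theorem for the reals, we show that the corresponding gap problem is ∃ℝ-hard.

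## 1 Introduction

A robot hand holds a rigid polyhedron $B$ by pressing on it with several fingers. Each finger touches one point and, in the absence of friction, pushes along the inward normal. We want few fingers, and we want them to resist large disturbances with a bounded total force.

Teichmann and Mishra [TM00] treat this as a covering problem in six dimensions. From a finite set of candidate points, they select $O(c\log c)$ fingers that do at least as well as the best $c$. To allow fingers anywhere on $B$, they first lay a grid over its faces, at the price of an additive error $\epsilon$ in the quality.

One might hope to remove this error by a better choice of candidate points, so that only a combinatorial selection remains. We show that this is impossible unless the number of fingers grows by a constant factor. We also determine the complexity of both the discrete and the continuous problem.

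### 1.1 Grasps and Their Efficiency

Polyhedra have rational coordinates, written in binary. As in [TM00], faces are closed polygons, and a *contact* is a point $\mathbf p$ together with a face containing it. If $\mathbf n$ is the inward unit normal of that face, the *wrench* of the contact is
$$\mathbf\Gamma(\mathbf p)=[\mathbf n,\ \mathbf p\times\mathbf n]\in\mathbb R^6 .$$
A *grasp* $G$ is a finite set of contacts. Its *residual radius* $r(G)$ is the radius of the largest ball centered at the origin and contained in $\operatorname{conv}\mathbf\Gamma(G)$, or $0$ if there is none [KMY92, FC92]. We write $r^*(c)$ for the maximum of $r(G)$ over all grasps with at most $c$ fingers.

Vectors $\xi\in\mathbb R^6$ dual to wrenches are called *twists*. For $r_0>0$, separation gives
$$r(G)\ge r_0\iff\text{every twist of length }1/r_0\text{ has }w\cdot\xi\ge1\text{ for some }w\in\mathbf\Gamma(G).\tag{1}$$
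The same holds with both inequalities strict.

### 1.2 Decision Problems in Grasping

The problems **MinCover-B** and **MaxScale-B** of [TM00] minimize the number of fingers and maximize the radius, respectively. For grasps they have a common decision version.

> [**Grasp-Points**]: Given $B$, a finite set $S$ of rational contacts, an integer $c$ and a rational $r_0>0$, is there a $G\subseteq S$ with $|G|\le c$ and $r(G)\ge r_0$?

Dropping the candidate set gives the problem of their Section 5.

> [**Grasp-Anywhere**]: Given $B$, $c$ and $r_0$, is $r^*(c)\ge r_0$?

A method that returns $\alpha c$ fingers at least as good as the best $c$, and evaluates them, solves the following promise problem.

> [**Grasp-Gap**($\alpha$)]: Given $B$, $c$ and $r_0$, distinguish $r^*(c)>r_0$ from $r^*(\alpha c)\le r_0$.

Recall that ∃ℝ is the class of problems reducible to the solvability of polynomial equations and inequalities over the reals. It contains NP, and the two are not known to be equal. We prove the following, for an absolute constant $\gamma>0$.

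* **Grasp-Points** is NP-complete (Theorem 4.1). This answers the complexity question in [TM00, Section 1.3] for the residual radius.
* **Grasp-Anywhere** is ∃ℝ-complete (Theorem 5.4).
* **Grasp-Gap**($3$) is in NP (Lemma 5.1), while **Grasp-Gap**($1+\gamma$) is ∃ℝ-hard (Theorem 5.5).
* On some polyhedra, every rational grasp with at most $(1+\gamma)c$ fingers and radius at least $r^*(c)$ has exponentially long coordinates (Theorem 5.6). This needs no complexity assumption.

Only Theorem 5.5 depends on the preprint [Sta26]. In all our instances $r_0=5/13$, and $B$ is a nonconvex polyhedron homeomorphic to a ball.

### 1.3 Related Geometric Results

The evidence for hardness cited in [TM00] concerns assemblies of many parts [BMK94] and nested polyhedra [DJ90]. There are now also inapproximability results for covering and hitting problems with halfspaces in fixed dimension [CG14, EGR26]. These allow arbitrary points and halfspaces, whereas we must cover a ball with the wrenches of one solid.

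The closest result is the ∃ℝ-completeness of the nested polytope problem, due to Shitov [Shi16], with a geometric proof by Dobbins, Holmsen and Miltzow [DHM19]. As in the latter proof, we encode a variable by a vertex confined to a segment. In those constructions the dimension grows with the instance, and the inner polytope is designed to impose exact equations. In dimension three, irrational vertices can be necessary [CKM+16]. We know of no earlier ∃ℝ-hardness result for grasping, or for covering by a convex hull in fixed dimension.

We reduce from the problem ETR-INV of Abrahamsen, Adamaszek and Miltzow [AAM22]. The idea of working at a doubly exponentially small scale, where only second-order Taylor expansions matter, is taken from Miltzow and Schmiermann [MS21]. Their setting provides exact addition. Ours does not: every constraint, even one that copies a variable, has a cubic error.

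Stade [Sta26] proved a PCP theorem for ∃ℝ, and showed that nearly satisfying assignments can require superpolynomial algebraic degree. See [DHK+26] for hardness of approximation in ∃ℝ for order types and stretchability. Our gap construction also uses expander replacement [PY91] and Schnitger's depth-robust graphs [Sch83].

Section 2 turns coverings of a three-sphere into grasps. Section 3 encodes inequalities by such coverings. Sections 4 and 5 treat preselected and unrestricted contacts, and Section 6 lists open questions.

## 2 From caps to wrenches

All data in our constructions are rational, and they are chosen in a bounded number of rounds. A parameter that is "small enough" or "generic" is subject to a first-order condition of bounded degree in a bounded number of real variables, with coefficients from earlier rounds. Such conditions can be decided in polynomial time, and the open sets they define contain rational points of polynomial length [BPR06].

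When generic objects are chosen one after another, we draw their parameters from a fixed grid. The excluded parameters lie on polynomially many hypersurfaces of bounded degree. A grid of polynomial size therefore suffices, and lengths do not accumulate.

### 2.1 A three-sphere of twists

Let $\rho=12/5$, so that $1+\rho^2=(13/5)^2$. For a twist $\xi=(v_1,v_2,v_3,\omega_1,\omega_2,\omega_3)$ put
$$\sigma=(\omega_1,\omega_2,v_2,v_3)/\rho .$$
The twists of length $13/5$ with $v_1=1$ and $\omega_3=0$ correspond to the points $\sigma$ of the unit sphere $\mathbb S^3$. The closed *cap* of $u\in\mathbb R^4$ is $\{\sigma\in\mathbb S^3:u\cdot\sigma\ge1\}$. The open cap is defined by strict inequality.

Call $u$ *admissible* if $|u|\le4$, $u_3^2+u_4^2\le5$, and either $u_4\ge3/5$ or $-3/2\le u_4\le-1$. For such $u$ define $w(u)=[\mathbf n,\tau]$ by
$$\mu=\frac{2\rho^2}{\rho^2+u_3^2+u_4^2},\qquad \mathbf n=\Big(1-\mu,\frac{\mu u_3}\rho,\frac{\mu u_4}\rho\Big),\qquad \tau=\Big(\frac{\mu u_1}\rho,\frac{\mu u_2}\rho,\tau_3\Big),$$
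where $\tau_3$ is determined by $\mathbf n\cdot\tau=0$. One checks that $|\mathbf n|=1$. Thus $w(u)$ is the wrench of a contact with normal $\mathbf n$ at any point $\mathbf n\times\tau+t\mathbf n$, and
$$w(u)\cdot\xi=(1-\mu)v_1+\tau_3\omega_3+\mu\,u\cdot\sigma.\tag2$$
If $u_3,u_4$ are fixed, so is $\mathbf n$, and $(u_1,u_2)\mapsto\tau$ is a linear bijection onto $\mathbf n^\perp$. Changing $u_1,u_2$ therefore moves a finger within one face.

On admissible vectors, $1.07<\mu<2$ and $\tau$ is bounded. Fix an integer $T\ge1$ with $T(\mu-1)\ge|\tau_3|$ for all of them. The four wrenches $(\pm1,0,0,0,0,\pm T)$ are the *anchors*.

**Lemma 2.1** *Suppose the open caps of some admissible vectors cover $\mathbb S^3$. Any grasp having their wrenches and the anchors has residual radius greater than $5/13$.*

*Proof.* Suppose $w\cdot\xi\le1$ for all these wrenches. The anchors give $|v_1|+T|\omega_3|\le1$, so $v_1^2+\omega_3^2\le1$. By (2), each of the vectors $u$ satisfies
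$$\mu\,u\cdot\sigma\le\mu-(\mu-1)(1-v_1)-\tau_3\omega_3\le\mu .$$
If $|\sigma|\ge1$, then $\sigma/|\sigma|$ lies in none of the open caps. Hence $|\sigma|<1$ and $|\xi|<13/5$. Now apply (1). □

### 2.2 The object

A *patch* is a triangle of admissible vectors that share their coordinates $u_3,u_4$.

**Lemma 2.2** *There is an open neighborhood $W$ of $\mathbf e_4$ in $\mathbb R^4$ with the following property. Let $k\ge1$ admissible vectors be given, with a patch sufficiently close to each. In polynomial time one can construct a polyhedron $B$, homeomorphic to a ball and with $O(k)$ vertices, such that:*

1. *The anchors are wrenches of $B$. For each patch, $B$ has a face whose wrenches are exactly the $w(u)$ with $u$ in the patch.*
2. *If $r(G)\ge5/13$, then the closed caps of the fingers of $G$ on the patch faces cover $\{\sigma\in\mathbb S^3\cap W:\sigma_2>0\}$. If $r(G)>5/13$, their open caps do.*

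*Proof.* Let $v^*=(1,0,\rho)$. For admissible $u$, the number $\mathbf n\cdot v^*=1+\mu(u_4-1)$ is nonzero. Moreover $\mathbf n$ is not parallel to $v^*$: since $n_1<0$, that would require $u_4=-8/5$. The normals $(\pm1,0,0)$ have both properties too.

Each patch determines a small triangle in $\mathbb R^3$, up to translation along its normal. For each anchor take a small triangle with the anchor's normal, with the anchor wrench at one vertex, and with $\tau_2\le0$ throughout. Translate each triangle by at most $1$ along its normal, so that the projections in direction $v^*$ are disjoint. This is possible because the projected points can first be made distinct, and the triangles then taken small.

Choose linear coordinates $h_1,h_2,h_3$, where $h_1,h_2$ vanish on $v^*$ and $h_3(\mathbf p)=(3/5,4/5,0)\cdot\mathbf p$. All triangles lie in a cube $|h_i|<\Lambda$, with $\Lambda$ an absolute constant. Start from the cube $|h_i|\le2\Lambda$ and remove the slot $\{h_1>-\Lambda,\ |h_3|<\Lambda\}$. Join each triangle to the ceiling or the floor of the slot by a prism parallel to $v^*$, on the side into which its normal points. The prisms are disjoint, and the resulting solid is $B$.

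Every face other than the triangles has $\mathbf n\cdot v^*\le3/5$ and bounded torques. Consider twists with $v_1=1$ and $\omega_3=0$. The one with $\sigma=\mathbf e_4$ is $(v^*,0)$. So for $\sigma$ in an absolute neighborhood $W$ of $\mathbf e_4$, these faces have $w\cdot\xi<1$. If also $\sigma_2>0$, the anchor triangles have $w\cdot\xi\le1$. On a patch face, $w\cdot\xi=1+\mu(u\cdot\sigma-1)$.

Let $\sigma\in\mathbb S^3\cap W$ with $\sigma_2>0$, and let $r(G)\ge5/13$. The twist belonging to $(1+\epsilon)\sigma$ is longer than $13/5$, so some finger has $w\cdot\xi>1$. For small $\epsilon>0$ this finger is on a patch face, and $(1+\epsilon)u\cdot\sigma>1$. Let $\epsilon\to0$. If $r(G)>5/13$, the argument works with $\epsilon=0$. □

### 2.3 Caps as balls

We identify $y\in\mathbb R^3$ with $\sigma=(2y,1-|y|^2)/(1+|y|^2)$. A ball with center $a$ is given by $p\le0$, where $p(y)=|y|^2-2a\cdot y+k$ is its *power function*. If the ball lies in $|y|\le1/2$, then $|k|\le1/4$, and it is the cap of the admissible vector
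$$u=(2a,\,1-k)/(1+k).$$
Adding a linear form in $y_1,y_2$ to $p$ changes only $u_1$ and $u_2$.

Most of $\mathbb S^3$ can be covered once and for all. Consider the sixteen vectors
$$(\pm\tfrac32,\pm\tfrac32,\pm\tfrac32,\lambda),\qquad(\pm\tfrac32,\pm\tfrac32,\pm\tfrac32,-\tfrac54).$$
The inequalities $u\cdot\sigma\le1$ define the polytope with vertices $\pm\frac23\mathbf e_i$ ($i\le3$), $-\frac45\mathbf e_4$ and $\mathbf e_4/\lambda$. As $\lambda$ increases to $1$, its intersection with $\mathbb S^3$ shrinks to $\mathbf e_4$.

Apply a rational rotation close to the identity that takes $\mathbf e_4$ to a point $y^*$ with $y^*_1,y^*_2>0$. Then fix $\lambda<1$ close to $1$. We obtain sixteen admissible *outer caps* whose closures miss $y^*$. The complement $\Omega$ of the open outer caps is compact, and
$$\Omega\subset W\cap\{y_1>0,\ y_2>0,\ |y|<1/8\}.$$

## 3 The Geometric Framework

### 3.1 Sliding balls

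A *sliding ball* has power function $p-t\ell$, where $\ell=\ell_1y_1+\ell_2y_2$ with $\ell_1\ne0$. We call $t$ its *position*. A fixed ball has $\ell=0$. Unless positions are mentioned, all balls are at position $0$.

A *junction* is a point that lies on the boundaries of four balls and in the interior of the tetrahedron of their centers.

**Lemma 3.1** *Let $y_0=\sum\lambda_ia_i$ be a junction, where $\lambda_i>0$ and $\sum\lambda_i=1$. For small positions $t=(t_i)$, let $\Pi(t)$ be the common value of the four power functions at the point where they agree. Then $\Pi$ is a rational function, and*
$$\Pi(t)=-\sum\lambda_i\ell_i(y_0)t_i+O(|t|^2).$$
*For each sufficiently small neighborhood of $y_0$ and all sufficiently small $t$, the closed balls cover the neighborhood iff $\Pi(t)\le0$. The open balls cover it iff $\Pi(t)<0$.*

*Proof.* The point $z=z(t)$ where the powers agree solves a nonsingular linear system, and $z(0)=y_0$. The expansion follows by evaluating
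$$\sum\lambda_i(p_i-t_i\ell_i)=|y-y_0|^2-\sum\lambda_it_i\ell_i$$
at $z$. The four gradients at $z$ positively span $\mathbb R^3$. Hence, for some $\theta>0$ independent of small $t$, the least of the four powers at $y$ is at most $\Pi(t)-\theta|y-z|+|y-z|^2$. Near $y_0$ this least power is therefore largest at $z$. □

The next lemma is the main gadget. It places a junction very near the circle $p=\ell=0$ about which a sliding ball pivots. There we can prescribe the slope and the curvature of the resulting constraint, each with either sign.

**Lemma 3.2** *Let $p-x\ell$ and $q-t\ell'$ be sliding balls. Let $z$ be a rational point with $p=\ell=q=0$ and $\ell'<0$, at which $\nabla p,\nabla\ell,\nabla q$ are independent. Fix a rational $\alpha\ne0$, and let $\beta$ range over a bounded set of rationals. For every sufficiently small rational $\eta>0$ there are two fixed balls, within $O(\eta)$ of $z$, that form a junction with the sliding balls. Its covering condition is*
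$$t\le\varphi(x),\qquad\varphi(x)=\eta(\alpha x+\beta x^2)+O(x^3),$$
*with strict inequality for open balls.*

*The two fixed spheres meet in a circle $\mathcal C$, and they may be perturbed among the spheres through $\mathcal C$. Each sliding sphere crosses $\mathcal C$ transversally, and the junction is the only point of $\mathcal C$ on both.*

*Proof.* The functions $p,\ell,q/\ell'$ are local coordinates at $z$. Rational points are dense on the circle $p=q=0$, since it contains $z$. Choose one, $y_0$, near $z$, with $h=\ell(y_0)$ between $\eta\alpha$ and $2\eta\alpha$. Define a curve $y(s)$ through $y(0)=y_0$ by
$$\ell=h\big(1+(\alpha+\beta/\alpha)s\big),\qquad p=s\ell,\qquad q/\ell'=\eta(\alpha s+\beta s^2).$$
Its derivatives $\dot y,\ddot y$ at $s=0$ are rational, and $|\dot y|=\Theta(\eta)$.

Put $\lambda=-h/(\eta\alpha\ell'(y_0))$, which is positive and $\Theta(1)$, and let $N=p+\lambda q$. Substitution gives
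$$N(y(s))=\big(h\alpha+O(\eta^2)\big)s^2+O(s^3).\tag3$$
At $y_0$ we thus have $\nabla N\cdot\dot y=0$ and $\nabla N\cdot\ddot y=2h\alpha+O(\eta^2)$. If $\kappa$ is the curvature vector of the curve, then $\nabla N\cdot\kappa=\nabla N\cdot\ddot y/|\dot y|^2$ is positive and $\Theta(1/\eta)$.

Let $\mathcal C$ be the osculating circle at $y_0$. Its axis is the rational line
$$\{a:(a-y_0)\cdot\dot y=0,\ (a-y_0)\cdot\kappa=1\}.$$
This line contains $a^*=y_0+\nabla N/(\nabla N\cdot\kappa)$, at distance $O(\eta)$ from $y_0$. Take two spheres through $\mathcal C$ whose centers are within $\eta$ of $a^*$, one on each side of it.

If $a_p,a_q$ are the centers of the sliding balls, then $\nabla N=2(y_0-a_p)+2\lambda(y_0-a_q)$. So the four vectors from $y_0$ to the centers have a dependence with positive coefficients. They span $\mathbb R^3$, because the two new ones span $\dot y^\perp$ and $\nabla p\cdot\dot y=h\ne0$. Hence $y_0$ is a junction.

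By Lemma 3.1, $\partial\Pi/\partial t>0$, so the covering condition has the form $t\le\varphi(x)$. When $\Pi=0$, the four spheres share a point of $\mathcal C$ near $y_0$, and there $x=p/\ell$ and $t=q/\ell'$. Since $\mathcal C$ agrees with $y(s)$ to second order, $\varphi$ has the stated expansion.

Both $p$ and $q$ have nonzero derivative along $\mathcal C$ at $y_0$, so each sliding sphere meets $\mathcal C$ in two points, transversally. On $\mathcal C$ the function $N$ agrees with an affine function. By (3) it has a double zero at $y_0$ and does not vanish identically. It therefore has no other zero on $\mathcal C$. □

### 3.2 Realizing a system of inequalities

A *term* is an expression $\alpha x+\beta x^2$, with rational coefficients and $\alpha\ne0$. A *form* is a sum of three terms, whose variables need not be distinct. The *pattern* of a list of forms records which variable occurs in each term.

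**Theorem 3.3** *Let $F_1,\dots,F_m$ be forms in $x_1,\dots,x_n$, with each variable in at least one and at most $D$ terms. In polynomial time one can compute an integer $c=O(Dm)$ and positive rationals $\delta_0,K_1,\dots,K_m$ with the following properties.*

*There are functions $f_j$, each of the variables of $F_j$ only, such that on $[-\delta_0,\delta_0]^n$*
$$|f_j-F_j|\le K_j\max\{|x_i|^3:x_i\text{ occurs in }F_j\}.\tag4$$
*The number $K_j$ depends only on $F_j$ and the pattern. Given nondegenerate closed rational intervals $I_i\subseteq[-\delta_0,\delta_0]$, one can construct in polynomial time a polyhedron, homeomorphic to a ball and with $O(Dm)$ vertices, such that:*

1. *If some $x\in\prod I_i$ has $f_j(x)>0$ for all $j$, then $r^*(c)>5/13$.*
2. *If $|G|\le c+g$ and $r(G)\ge5/13$, then some $x\in\prod I_i$ has $f_j(x)\ge0$ for all but at most $(g+20)D$ indices $j$. If $r(G)>5/13$, the same holds with $f_j(x)>0$. Each $x_i$ is an affine function of one contact point of $G$, with rational coefficients of polynomial length.*

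*Proof.* We use one sliding ball for each variable and one, called a *port*, for each term.

**Sites and ports.** Give each variable and each form a *site* on the curve $y^*+\epsilon_0(s,-s^2,s^3)$, at equally spaced parameters in $[0,1]$. Here $\epsilon_0$ is a small absolute constant. The ratio $y_1/y_2$ increases strictly along this curve.

Any two sites lie on a sphere that has all other sites strictly outside, as is well known for the moment curve. Indeed, after division by $\epsilon_0^2$, the restrictions of power functions to the curve are exactly the polynomials $s^6+s^4+(\text{degree}\le3)$. One such polynomial is
$$(s-s_1)^2(s-s_2)^2\big((s+s_1+s_2)^2+1+2(s_1^2+s_1s_2+s_2^2)\big).$$
The resulting balls have radius $O(\epsilon_0)$, so they miss the outer caps.

For each term take such a ball through the sites of its variable and its form. This is its port. The center may move in an open subset of the bisecting plane, so the normal at either site ranges over an open set of directions.

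At a variable site $P$, let $\ell=y_1-(P_1/P_2)y_2$. Choose the ports so that their inward normals at $P$ have nonzero projections on the plane $\ell=0$, in distinct directions. Also make the three normals at each form site independent.

**Variable balls.** Let $q_k$ be the power functions of the ports at $P$. Choose rational vectors $d_k$ of equal length in the plane $\ell=0$. The direction of $d_k$ is to be close, but not equal, to that of the projected inward normal of port $k$. Then $\nabla q_k(P)\cdot(d_l-d_k)>0$ for $l\ne k$.

The variable ball has center $P$ and radius $\epsilon|d_k|$, and it slides with the linear form $\ell$. Move port $k$ by $O(\epsilon)$ so that it passes through $z_k=P+\epsilon d_k$ and still through its form site. Now
$$q_k(z_l)=\epsilon\nabla q_k(P)\cdot(d_l-d_k)+O(\epsilon^2)>0\qquad(l\ne k).$$
So for small $\epsilon$, the point $z_k$ lies on the variable sphere and on port $k$, and outside all other balls. The gradients required by Lemma 3.2 are independent there, since $d_k$ is not parallel to the projected normal.

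The ratios $y_1/y_2$ at $z_k$ and at the form site differ. We may therefore let port $k$ slide with a linear form $\ell'_k$ that is negative at $z_k$ and positive at the form site. Through each form site we also put a small fixed sphere that makes the site a junction.

We need the following general position:

(∗) *At each point other than the designated junctions, the spheres through it have independent normals.*

Perturb the ports and the fixed spheres one at a time, keeping their one or two prescribed points. At any other point of such a sphere, the power has nonzero derivative with respect to the perturbation. By Sard's theorem, a generic choice is transversal there to all intersections of earlier spheres. This gives (∗). Everything so far depends only on the pattern.

**Constraints.** Consider a form $F=\sum_{k=1}^3(\alpha_kx_{i_k}+\beta_kx_{i_k}^2)$. By Lemma 3.1, after positive rescaling of the $\ell'_k$, the covering condition at its site is $\Psi(t)\ge0$, where
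$$\Psi(t)=t_1+t_2+t_3+Q(t)+O(|t|^3)$$
and $Q$ is a homogeneous quadratic. Every such $Q$ can be written as
$$Q=\sum\theta_kt_k^2+\Big(\sum t_k\Big)\Big(\sum b_kt_k\Big),$$
because the three sums $b_k+b_l$ can be prescribed freely. Hence
$$\Psi(t)\Big/\Big(1+\sum b_kt_k\Big)=\sum(t_k+\theta_kt_k^2)+O(|t|^3).$$

Apply Lemma 3.2 at the three points $z_k$ of this form, with a common $\eta$ and with coefficients $\alpha_k$ and $\beta_k-\eta\theta_k\alpha_k^2$. Take $\eta$ so small that the new balls stay in disjoint neighborhoods of the points $z_k$. These neighborhoods are fixed in advance from the pattern, and meet no unrelated ball. Writing $\varphi_k$ for $\varphi_k(x_{i_k})$, put
$$f=\frac{\Psi(\varphi_1,\varphi_2,\varphi_3)}{\eta\,(1+\sum b_k\varphi_k)}.$$
This is an algebraic function, analytic at $0$, and it agrees with $F$ to second order. It depends only on $F$ and the pattern. This gives (4) and the assertion about $K_j$.

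Choose the new spheres generically through their circles. Then (∗) persists: off the circles by Sard's theorem, and on them by the last assertion of Lemma 3.2.

Call the balls constructed so far *gadget balls*, and let $Y$ be the set of designated junctions. Each point of $Y$ lies in exactly four closed gadget balls.

**Covering the remainder.** We claim that $O(Dm)$ open balls of radius at most $1/8$ cover $\Omega\setminus Y$ and miss $Y$.

Extend the curve to $s\in[-1,2]$. Let $R$ be a small constant such that the open balls of radius $R$ tangent to the curve miss it. Let $\Delta$ be a sufficiently small constant multiple of $1/(n+m)$. The sites are at least $\Delta$ apart, and we may assume that each junction is within $\Delta/10$ of a site. We divide $\Omega$ into three zones by distance from the original curve.

* Points at distance at least $R/2$ need only $O(1)$ balls.
* At points $P$ spaced $\Delta$ apart on the extended curve, take four tangent balls of radius $R$, at right angles around the tangent, and reduce their radii by $\Delta$. Suppose $y-P$ has tangential component $O(\Delta)$ and a normal component of length $b\le R$. The power of $y$ for one of the four balls is then at most $b^2-\sqrt2Rb+O(\Delta)$. So these $O(m)$ balls cover all points whose distance is between a constant multiple of $\Delta$ and $R/2$.
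* For the remaining tube, take the Delaunay subdivision of $Y$ together with a cubic lattice of spacing $\Delta/10$. Its cells have circumradius less than $\Delta/10$, so each uses junctions from at most one site. A site with $d$ junctions contributes $O(d^2)$ cells, and hence $O(Dm)$ cells meet the tube. Their open circumballs cover all of it but the vertices. Add a tiny ball at each lattice point of the tube that is not in $Y$.

This proves the claim. We keep only the balls that meet $\Omega$, and call them *fillers*.

**Making every ball necessary.** Let $Z$ be the closure of the part of $\mathbb S^3$ outside all closed gadget balls. By Lemma 3.1, $Z$ misses $Y$. By (∗), $Z$ contains every other point outside the open gadget balls, since from such a point some direction leaves all the balls through it.

The set $Z\cap\Omega$ is compact. Shrink the fillers slightly, so that they still cover it and their closures miss $Y$. Then discard fillers one at a time, as long as the closed fillers and closed outer caps cover $Z$.

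Each remaining filler has a *witness*: a point of $\Omega$ outside every other closed ball and closed outer cap. Each gadget ball also has a witness, found near one of its junctions in a direction that leaves the other three balls. Enlarge the fillers and outer caps so slightly that the witnesses survive and $Y$ is still missed. The open balls and open outer caps now cover $\mathbb S^3\setminus Y$.

Choose neighborhoods of the junctions as in Lemma 3.1. By compactness there is a $\delta_1>0$ such that the following hold for all positions in $[-\delta_1,\delta_1]$:

* the witnesses remain witnesses;
* each neighborhood meets only its four balls, and its covering condition is the one computed above;
* the open balls and caps cover the complement of the neighborhoods;
* each $\Psi$ is increasing in each argument, and $1+\sum b_kt_k>0$.

Choose $\delta_0\le\delta_1$ so that (4) holds and $|\varphi_k|<\delta_1$ on $[-\delta_0,\delta_0]$.

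**The polyhedron.** Give each variable ball its interval $I_i$, and each port the interval $[-\delta_1,\delta_1]$. For a sliding ball with interval $[t_0,t_1]$, take the patch whose vertices are the balls
$$p-t_0\ell,\qquad p-t_1\ell,\qquad p-t_0\ell+\zeta y_2 .$$
Each member of this patch is uniquely $p-t\ell+\zeta'y_2$, with $t\in[t_0,t_1]$ and $\zeta'\ge0$. We call $t$ the position of the corresponding finger. Within $\Omega$, that finger covers no more than the sliding ball at position $t$.

For a fixed ball or outer cap with vector $u$, take the patch with vertices $u$, $u-\zeta\mathbf e_1$, $u-\zeta\mathbf e_2$. Within $\Omega$, none of its members covers more than $u$. With $\zeta$ and $\delta_1$ small enough, Lemma 2.2 supplies the polyhedron. Let $c$ be the number of balls plus $20$.

For part 1, place the variable balls at $x$ and each port slightly below $\varphi_k$. Use one finger for each ball, each outer cap and each anchor. All junction conditions hold strictly, so Lemma 2.1 applies.

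For part 2, the caps of $G$ cover $\Omega$ by Lemma 2.2. The witnesses force a finger onto the face of every ball. So at most $g+20$ of these faces carry more than one finger. Let $x_i$ be the position of any finger on the face of variable $i$. For all but $(g+20)D$ forms, the faces of its ports and variables carry one finger each. For such a form, $t_k\le\varphi_k$ and $\Psi(t)\ge0$, whence $f(x)\ge0$. If $r(G)>5/13$, these inequalities are strict. □

## 4 Fingers at Preselected Points

**Theorem 4.1** ***Grasp-Points*** *is NP-complete, even for $r_0=5/13$ and candidate points interior to faces.*

*Proof.* For a rational grasp, (1) is a sentence in six real variables. The square roots in the unit normals can be removed by squaring each inequality, with a sign condition. The sentence can therefore be decided in polynomial time [BPR06], and the problem is in NP.

Given a 3-CNF formula, introduce a variable for each literal, with allowed values $3\theta$ (true) and $-\theta$ (false). Add a variable $e$ with allowed value $4\theta$. Use the form $x+y+z$ for each clause, and the form $e-x-\bar x$ for each complementary pair. All forms can be made positive iff the formula is satisfiable.

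Let $D$ be the largest number of occurrences of a variable. Apply Theorem 3.3 to $20D+1$ disjoint copies of this system, with all intervals $[-5\theta,5\theta]$. On allowed values each form is a nonzero integer multiple of $\theta$. So for small $\theta$, each $f_j$ has the sign of $F_j$.

Let $S$ contain the contacts of the fixed balls, outer caps and anchors, and the allowed positions of the variable balls. For each port and each allowed value $x$ of its variable, add a rational position slightly below $\varphi(x)$.

If the formula is satisfiable, the proof of part 1 gives $c$ points of $S$ with radius greater than $5/13$. Conversely, suppose at most $c$ points of $S$ have radius at least $5/13$. By part 2, some copy has all its forms positive, so the formula is satisfiable.

Finally, move the points of $S$ slightly into their faces, keeping the positions of the sliding fingers. Both implications survive. □

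## 5 Fingers anywhere on the object

We begin with two elementary upper bounds.

**Lemma 5.1** *For every grasp $G$ there is a grasp $G'$ at vertices of $B$ with $|G'|\le3|G|$ and $r(G')\ge r(G)$. The promise problem* **Grasp-Gap**($3$) *is in NP, and* **Grasp-Anywhere** *is in ∃ℝ.*

*Proof.* Each point of a face is a convex combination of three of its vertices, and $\mathbf\Gamma$ is affine on the face. This gives $G'$. A grasp at vertices with at most $3c$ fingers and radius greater than $r_0$ is then a certificate for the gap problem. It is checked as in Theorem 4.1.

For the last claim, we may assume that $c$ is at most the number of vertex contacts. Quantify existentially over the contacts and their unit normals, and require that the wrenches affinely span $\mathbb R^6$. For every six affinely independent wrenches, require that if a closed side of their hyperplane contains all the wrenches, it contains the ball of radius $r_0$. This formula has polynomial size. □

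### 5.1 Arithmetic with cubic errors

An instance of ETR-INV is a list of equations $x=1$, $x+y=z$ and $xy=1$, to be solved in $[1/2,2]$. Solvability is ∃ℝ-complete [AAM22].

**Lemma 5.2** *There is an integer constant $b_0$ with the following property. If at most $m$ such equations can be satisfied in $[1/2,2]$ with errors at most $2^{-2^L}$, where $L\ge b_0m$, then they can be satisfied exactly.*

*Proof.* We use [JPT13, Theorem 1]. Consider a compact connected set defined by $k$ weak polynomial inequalities in $n\ge2$ variables, and a further polynomial to be minimized on it. Suppose all the polynomials have integer coefficients bounded by $H\ge2n+2k$, and degree at most an even number $d$. Then the minimum is zero or has absolute value at least $(2^{4-n/2}Hd^n)^{-n2^nd^n}$.

Apply this to the sum of the squared errors on the cube, with $n\le3m$, $d=4$ and $H=O(m)$. □

We may impose "$E\ge0$" for any sum $E$ of terms and squares. A square is written as two terms, $\beta x^2=(x+\beta x^2)-x$. If there are fewer than three terms, we split one into parts. If $E=T_1+\dots+T_k$ with $k>3$, we use new variables and the forms
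$$T_1+T_2-z_2,\quad z_2+T_3-z_3,\quad\dots,\quad z_{k-2}+T_{k-1}+T_k .$$
These forms add up to $E$, and the $z_i$ can be chosen to make each equal to $E/(k-2)$.

The *block* of a list $\Phi$ of equations has a scale variable $e$, a slack variable $s$ and an auxiliary variable $e'$. For each variable $x$ of $\Phi$ it has a variable $X$, meant to equal $ex$. For each equation $xy=1$ it has a variable $U$, meant to equal $X+Y$. Its inequalities are:

1. $e+Ce^2-e'\ge0$.
2. $e\ge0$, $\ e'\ge0$ and $e'^2-e^2-s\ge0$.
3. $s\pm E\ge0$. Here $E=X-e$ for $x=1$, and $E=X+Y-Z$ for $x+y=z$. For $xy=1$ we use both $E=U-X-Y$ and $E=U^2-X^2-Y^2-2e^2$.
4. $s+X-e/2\ge0$ and $s+2e-X\ge0$, for each $X$.
5. $100e\pm z\ge0$, for each variable $z\ne e$ of the block, including those made by splitting.

Items 1 and 2 permit a slack of order $Ce^3$. This must exceed the errors in (4), yet the error constants come from a construction that involves $C$. The local dependence of $K_j$ in Theorem 3.3 removes this circularity.

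Our systems consist of blocks and some further forms, and $C$ occurs only in item 1. We first fix the pattern and compute a bound $K\ge1$ on the $K_j$ of all other forms. We then set $C=10^8K$, and let $K'\ge C$ bound every $K_j$ and the number of forms. The notation $O^*(\cdot)$ hides a fixed power of $K'$. Last, we choose $\delta\le\delta_0$ below a sufficiently high fixed power of $1/K'$. All intervals lie in $[-\delta,\delta]$.

**Lemma 5.3** *If $\Phi$ is solvable, then for every $e\in(0,\delta^2]$ the block has an assignment with $s=Ce^3/2$ in which all its $f_j$ are positive. Conversely, suppose $e>0$ and all its $f_j$ are nonnegative. Then all its variables are $O(e)$, and $s\le O^*(e^3)$. Moreover, the numbers $X/e$, each moved to the nearest point of $[1/2,2]$, satisfy $\Phi$ with errors $O^*(e)$.*

*Proof.* Given a solution, put $X=ex$, $U=X+Y$ and $e'=e+Ce^2/2$. The form in item 1 equals $Ce^2/2$, which exceeds its error $K'(2e)^3$. Each sum in items 2–4 is at least $s$ and has at most nine terms, each of absolute value at most $5e$. So we can make each of their forms at least $s/7$, with all new variables at most $90e$ in absolute value. The forms in item 5 are then at least $10e$. The errors in items 2–5 are at most $10^6Ke^3<s/7$.

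Conversely, item 5 gives $|z|\le100e+\frac12\max(e,|z|)$, so $|z|\le200e$. All errors in the block are thus $O^*(e^3)$. Items 1 and 2 give $-O^*(e^3)\le e'\le e+O^*(e^2)$, and hence $s\le O^*(e^3)$. By item 3, every $E$ is $O^*(e^3)$. For an equation $xy=1$ this yields $|XY-e^2|=O^*(e^3)$. By item 4, each $X/e$ is within $O^*(e^2)$ of $[1/2,2]$. □

### 5.2 Exactly c fingers

**Theorem 5.4** ***Grasp-Anywhere*** *is ∃ℝ-complete. It is ∃ℝ-hard even to distinguish $r^*(c)>5/13$ from $r^*(c)<5/13$.*

*Proof.* Let $\Phi$ have $m$ equations, and put $L=b_0m$. To the block of $\Phi$ add variables $t_0,\dots,t_{L-1}$, write $t_L=e$, and impose
$$2t_{i-1}^2-t_i\ge0,\qquad t_i-t_{i-1}^2/2\ge0\qquad(1\le i\le L).$$
Give $t_0$ the interval $[\delta/2,\delta]$, and every other variable $[-\delta,\delta]$. Apply Theorem 3.3 to $20D+1$ disjoint copies, where $D$ is the largest number of occurrences of a variable.

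If $\Phi$ is solvable, put $t_i=\delta^{2^i}$. The new forms are at least $t_{i-1}^2/2$, and their errors are at most $t_{i-1}^2/4$. With Lemma 5.3, this gives $r^*(c)>5/13$.

If $r^*(c)\ge5/13$, then some copy has all $f_j\ge0$. Suppose $t_{i-1}>0$, and let $M=\max(t_{i-1},|t_i|)$. Then
$$t_{i-1}^2/2-M^2/4\le t_i\le2t_{i-1}^2+M^2/4 .$$
Thus $|t_i|\le3M^2<M$, so $M=t_{i-1}$ and $0<t_i\le3t_{i-1}^2$. By induction, $0<e\le(3\delta)^{2^L}$. By the choice of $\delta$, the errors $O^*(e)$ of Lemma 5.3 are at most $2^{-2^L}$. So $\Phi$ is solvable by Lemma 5.2. □

### 5.3 Allowing extra fingers

A single extra finger can break the chain $t_0,\dots,t_L$. To tolerate linearly many, we must produce and distribute the small scale redundantly. We use three known results.

* **Stade's theorem** [Sta26, Theorem 2]. For some constant $\gamma_0>0$, it is ∃ℝ-hard to distinguish solvable instances of ETR-INV from those in which no assignment in $[1/2,2]$ satisfies more than a $1-\gamma_0$ fraction of the equations.
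* **Expanders** (see [Din07]). On any number of vertices, one can construct in polynomial time a graph of bounded degree whose edge expansion is at least a positive constant. After deleting $b$ vertices, all but $O(b)$ vertices lie in one component. Indeed, each component with at most half the vertices sends proportionally many edges to the deleted ones.
* **Schnitger's graphs** [Sch83]. For every large $k$ there is an explicit acyclic digraph $H_k$, of bounded degree and with $\Theta(k2^k)$ vertices, with the following property. Deleting a sufficiently small constant fraction of its arcs always leaves a directed path of length at least $2^{k/2}$.

**Theorem 5.5** *There is a constant $\gamma>0$ for which* **Grasp-Gap**($1+\gamma$) *is ∃ℝ-hard, even with $r_0=5/13$.*

*Proof.* Let $\Phi$ be an instance of Stade's problem, with $m$ equations. Take the least sufficiently large $k$ with $L=\lfloor2^{k/2}\rfloor\ge b_0m$. Number the vertices of $H_k$ by $1,\dots,N_0$ in topological order. Repeat all equations equally often, to obtain $N$ equations with $N_0\le N\le2N_0$. Give each its own block, with variables $e_i,s_i,X_i,\dots$, and add the following inequalities.

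* For each edge $ij$ of an expander on all the blocks: $s_i\pm(e_i-e_j)\ge0$.
* For each variable $x$ of $\Phi$, and each edge $ij$ of an expander on the blocks containing $x$: $s_i\pm(X_i-X_j)\ge0$.
* For each vertex $i$ of $H_k$, with a new variable $t_i$: $t_i-e_i\ge0$.
* For each arc $i\to j$ of $H_k$: $2t_i^2-t_j\ge0$.

All intervals are $[-\delta,\delta]$. There are $O(N)$ forms and $D=O(1)$, so Theorem 3.3 gives $c=O(N)$.

Suppose $\Phi$ is solvable. Put $t_i=\delta^{2^i}$. In all blocks use the same solution and the same scale $e=t_{N_0}/2$. The expander forms equal $s$, the vertex forms are at least $t_i/2$, and the arc forms are at least $t_i^2$. Each exceeds its error, so $r^*(c)>5/13$.

Conversely, let $|G|\le(1+\gamma)c$ and $r(G)>5/13$. Theorem 3.3 gives an assignment with $f_j>0$ for all but $O(b)$ forms, where $b=\gamma N+1$. Delete block $i$ if a failed form involves $t_i$ or a variable of the block. The first expander has a component $\mathcal G$ containing all but $O(b)$ blocks.

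For $i\in\mathcal G$, the function $f_j$ belonging to $e_i\ge0$ is strictly positive. By (4) this forces $e_i>0$, so Lemma 5.3 applies. Let $e=\max_{i\in\mathcal G}e_i$. Adjacent scales in $\mathcal G$ differ by $O^*(e^3)$, and $N\le K'$. Therefore
$$e_i\ge e-O^*(e^3)\ge e/2\qquad(i\in\mathcal G).$$
The vertex forms give $t_i\ge e_i-\frac12\max(|t_i|,e_i)$. Hence $t_i\ge e_i/2>0$ for every vertex $i$ of $H_k$ in $\mathcal G$.

For $\gamma$ small and $k$ large, $H_k$ has a directed path of length $L$ inside $\mathcal G$. Along it $t_j\le3t_i^2$, as in the proof of Theorem 5.4. Its last variable $t$ thus satisfies
$$0<e/4\le t\le(3\delta)^{2^L}.\tag5$$

Now delete the blocks outside $\mathcal G$ from the expander of each variable $x$, and keep a largest component. A block contains at most three variables of $\Phi$, so only $O(b)$ blocks are lost in total. Within a kept component, the ratios $X_i/e_i$ differ by $O^*(e^2)$. Assign to $x$ any one of them, moved to the nearest point of $[1/2,2]$. If the component is empty, put $x=1$.

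By Lemma 5.3, every equation with a surviving block is satisfied with error $O^*(e)$, which is at most $2^{-2^L}$ by (5). Each equation has $N/m$ blocks, so this includes all but an $O(b/N)$ fraction of $\Phi$. By Lemma 5.2 these equations have a common exact solution. For $\gamma$ small and $k$ large, the missing fraction is less than $\gamma_0$. By the promise, $\Phi$ is solvable. □

Inequality (5) does not use Stade's theorem, and it yields an unconditional bound on discretization.

**Theorem 5.6** *There is a constant $\gamma>0$ such that the following holds for infinitely many $v$. There are a polyhedron with at most $v$ vertices, whose coordinates have $v^{O(1)}$ bits, and an integer $c=O(v)$ with $r^*(c)>5/13$. Every grasp with at most $(1+\gamma)c$ fingers, at rational points whose coordinates have at most $2^{v^{1/3}}$ bits, has residual radius at most $5/13$.*

*Proof.* Apply the preceding construction to the single equation $x=1$, with any large $k$. Then $r^*(c)>5/13$, and we may take $v=\Theta(k2^k)$.

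Suppose $|G|\le(1+\gamma)c$ and $r(G)>5/13$. By (5), some finger has a position $t$ with $0<t\le2^{-2^L}$. This position is an affine function of the contact point, with rational coefficients of $v^{O(1)}$ bits. If the point has rational coordinates of at most $\beta$ bits, then $t$ has denominator at most $2^{3\beta+v^{O(1)}}$. Hence $3\beta\ge2^L-v^{O(1)}$. Since $L=\lfloor2^{k/2}\rfloor$, this gives $\beta>2^{v^{1/3}}$ for large $k$. □

## 6 Concluding Remarks

Consider the least factor by which the number of fingers must grow so that rational points of polynomial length lose no grasp quality. By Lemma 5.1 and Theorem 5.6, it lies between $1+\gamma$ and $3$. Our $\gamma$ is small, and it would be interesting to find the true value.

The lower bounds concern matching the optimal quality exactly. They are consistent with the additive approximation of [TM00], and they do not decide whether a polynomial-time algorithm needs a logarithmic factor in the number of fingers. Our objects are nonconvex and may have exponentially small faces. The proofs do not cover convex polyhedra, planar objects or contacts with friction.
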